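# The least order of a stochastic matrix with many prescribed eigenvalues of typical argument

Claude

*Autonomous unpublished manuscript*

**Summary**

Karpelevič's theorem gives the least order $N(\lambda)$ of a stochastic matrix with one prescribed eigenvalue. We study the least order $N$ for $p$ prescribed eigenvalues $\lambda_j=\exp(-\delta_j+2\pi\mathrm i\theta_j)$. Under an explicit Diophantine condition, we prove the exact formula $N=\sum_jN(\lambda_j)$. For independent uniform arguments and $\delta/2\le\delta_j\le\delta\to0$, we find three regimes, each with probability tending to one.

- Up to $p=\delta^{-2/3}$, apart from a logarithmic factor, the direct sum of Karpelevič matrices is asymptotically optimal.
- For $\delta^{-2/3-\epsilon}\le p\le\delta^{-1}\log(1/\delta)$, the least order is comparable to $\delta^{-1}\log(1/\delta)$.
- For much larger $p$, it is $(2+o(1))p$.

For uniform arguments and arbitrary moduli with $\min_j\delta_j\to0$, an explicit formula gives $N$ up to logarithmic factors.

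**KEYWORDS**

Farey fractions, inverse eigenvalue problem, Karpelevič region, partial eigendata, stochastic matrix

## 1 | INTRODUCTION

In an inverse eigenvalue problem with partial eigendata, a structured matrix is to be built from a part of its spectral information [1]. Yao, Bai, and Zhao [2] gave a Riemannian conjugate gradient method for the problem StIEP-ED, which asks for an $n$-by-$n$ (row) stochastic matrix with a prescribed self-conjugate set of eigenpairs. They take the number of eigenpairs to be much smaller than $n$, and they suppose that a solution exists. This raises the question of how large $n$ has to be.

**Least order problem.** *Given $\lambda_1,\dots,\lambda_p$ in the open unit disc, find the least order $N=N(\lambda_1,\dots,\lambda_p)$ of a stochastic matrix that has every $\lambda_j$ as an eigenvalue.*

The StIEP-ED of order $n$ with the eigenvalues $\lambda_j,\bar\lambda_j$ is solvable for some choice of eigenvectors if and only if $n\ge N$.

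For $p=1$, this is Kolmogorov's problem. It was studied by Dmitriev and Dynkin [3] and solved by Karpelevič [4]; see also [5–7]. The solution does not say which eigenvalues can occur together, a difficulty also met in numerical work [8]. Joint conditions belong to the nonnegative inverse eigenvalue problem, surveyed in [9]; for recent work on small orders, see [10]. Boyle and Handelman [11] characterized the nonzero spectra of primitive matrices when the order is free. Laffey [12] gave an upper bound on that order, exponential in the length of the list. Karpelevič's theorem is also a standard source of lower bounds in positive realization theory [13]. Applied to one eigenvalue at a time, it yields

$$\max_jN(\lambda_j)\le N\le\sum_jN(\lambda_j),\tag{1}$$

where the upper bound comes from a direct sum.

We determine where $N$ lies in this range for typical arguments. Write $\lambda_j=\exp(-\delta_j+2\pi\mathrm i\theta_j)$ with $\delta_j>0$. We first give a Diophantine condition under which the upper bound in (1) is an equality (Theorem 1). For fixed $p$ and almost all arguments, it holds whenever the $\delta_j$ are small and comparable.

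We then take the $\theta_j$ independent and uniform, with $\delta/2\le\delta_j\le\delta\to0$, and put $\ell=\log(1/\delta)$. Theorems 2–4 show that, with probability tending to one,

$$
N=\begin{cases}
(c_*+o(1))\sum_j\delta_j^{-1/3}, & p\to\infty,\ \ p\le\delta^{-2/3}\ell^{-81},\\[2pt]
\Theta_\epsilon(\ell/\delta), & \delta^{-2/3-\epsilon}\le p\le\ell/\delta,\\[2pt]
(2+o(1))\,p, & p\delta/\ell\to\infty.
\end{cases}
$$

Here $c_*$ is an explicit integral, $\epsilon>0$ is fixed, and $\Theta_\epsilon$ hides positive constants depending only on $\epsilon$. In the first regime, almost every eigenvalue needs its own states. In the second, polynomially many further eigenvalues cost only a constant factor. In the third, all but a vanishing fraction of the spectrum can be prescribed. Theorem 5 treats arbitrary moduli, up to logarithmic factors.

We use the following notation. Let $e(t)=\exp(2\pi\mathrm it)$ for $t\in\mathbb T=\mathbb R/\mathbb Z$, and let $\|t\|$ be the distance from $t$ to the nearest integer. The symbol $|U|$ denotes cardinality or Lebesgue measure. The relations $A\lesssim B$, $A\asymp B$, and $A=O(B)$ involve absolute constants unless stated otherwise. We abbreviate "with probability tending to one" to w.h.p., and a random $o(1)$ tends to zero in probability. The Poisson kernel is

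$$P_\gamma(t)=\frac{1-e^{-2\gamma}}{|1-e^{-\gamma}e(t)|^2}\asymp\frac{\gamma}{\gamma^2+\|t\|^2},\qquad 0<\gamma\le1.$$

Section 2 treats a single eigenvalue, and Section 3 proves the exact formula. Section 4 develops estimates for return times of Markov chains. Section 5 applies them to many eigenvalues and gives the matching construction. Section 6 contains concluding remarks.

## 2 | PRELIMINARIES

We begin by recalling Karpelevič's theorem. Let $\theta$ be irrational and $n\ge4$. Let $a/q$ and $a'/s$ be the consecutive Farey fractions of order $n$ that enclose $\theta$, labelled so that $q<s$. Then $s\le n<q+s$. Put

$$t=s|q\theta-a|\in(0,1),\qquad d=\lfloor n/q\rfloor,\qquad x=\frac{2\pi t}{s},\qquad y=\frac{2\pi(1-t)}{qd}.$$

In the form given by Kirkland, Laffey, and Šmigoc [6], the theorem states that $N(e^{-\delta}e(\theta))\le n$ if and only if $\delta\ge\Delta_n(\theta)$, where $\Delta=\Delta_n(\theta)$ is the unique solution of

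$$e^{-\Delta s/d}\sin x+e^{-\Delta q}\sin y=\sin(x+y).\tag{2}$$

Let $g_n(\theta)=\max_{u\in\mathbb T}\min_{0\le k\le n}\|u-k\theta\|$. Comparing $k\theta$ with $ka/q$ for $k<q$, and using $s>n/2$, we obtain

$$g_n(\theta)\le 2/q,\qquad \|q\theta\|<2/n,\qquad |\{\theta\in\mathbb T:q\le Q\}|\le4Q/n.\tag{3}$$

To describe the typical size of $N(\lambda)$, let $(u,v)$ have density $12/(\pi^2uv)$ on $\{0<u<v\le1<u+v\}$. Let $t$ be independent of $(u,v)$ and uniform on $(0,1)$. Define

$$W=\frac{2\pi^2t(1-t)}{uv}\left(\frac tv+\frac{1-t}{u\lfloor1/u\rfloor}\right),\qquad c_*=\mathbb E\,W^{1/3}.$$

**Lemma 1.** *Let $\lambda=e^{-\delta}e(\theta)$ with $\theta$ irrational.*

1. *For all sufficiently large $n$, uniformly in $\theta$, we have $\Delta_n(\theta)\lesssim1/(qn^2)$. Hence $N(\lambda)\lesssim1+\delta^{-1/2}$.*
2. *If $\theta$ is uniform and $\delta\le1$, then $\mathbb P(\delta^{1/3}N(\lambda)>\tau)\lesssim\tau^{-3}$. As $\delta\to0$, $\delta^{1/3}N(\lambda)$ converges in distribution to $W^{1/3}$.*

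*Proof.* Equation (2) can be written as

$$(1-e^{-\Delta s/d})\sin x+(1-e^{-\Delta q})\sin y=4\sin\frac x2\sin\frac y2\sin\frac{x+y}2.$$

Both $s$ and $qd$ lie in $(n/2,n]$. Thus $x,y=O(1/n)$ and $s/d\asymp q$, and the equation gives $\Delta q=O(n^{-2})$. Expanding both sides and using $sx/d+qy=2\pi/d$, we find

$$\Delta_n(\theta)=(1+O(n^{-2}))\,\frac{2\pi^2t(1-t)}{qs}\left(\frac ts+\frac{1-t}{qd}\right).\tag{4}$$

This proves part 1. Together with (3), it gives $\mathbb P(N(\lambda)>n)\lesssim1/(n^3\delta)$, and hence the tail bound.

Each coprime pair with $q<s\le n<q+s$ belongs to two Farey intervals, each of length $1/(qs)$. Coprime pairs have density $6/\pi^2$, and (3) controls small values of $q/n$. Therefore $(q/n,s/n,t)$ converges in distribution to $(u,v,t)$. By (4), $n^3\Delta_n$ converges to $W$, which has no atoms. Taking $n=\lfloor\tau\delta^{-1/3}\rfloor$ gives $\mathbb P(\delta^{1/3}N(\lambda)>\tau)\to\mathbb P(W>\tau^3)$. □

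Most of our results concern the following model.

**Assumption 1.** We have $\lambda_j=e^{-\delta_j}e(\theta_j)$ for $j=1,\dots,p$. The $\theta_j$ are independent and uniform on $\mathbb T$, and the $\delta_j\in[\delta/2,\delta]$ are deterministic. The number $p$ may depend on $\delta$. Limits are taken as $\delta\to0$, and $\ell=\log(1/\delta)$.

Put $S=\sum_jN(\lambda_j)$. Under Assumption 1, Lemma 1 gives

$$\mathbb ES\lesssim p\delta^{-1/3},\qquad \mathbb E\sum_jN(\lambda_j)^2\lesssim p\delta^{-2/3},\qquad \frac{p\delta^{-1/3}}{S}\ \text{ is bounded in probability}.\tag{5}$$

For the last assertion, note that $W>0$ and apply Markov's inequality to the number of $j$ with $\delta^{1/3}N(\lambda_j)\le\tau$. By uniform integrability and Chebyshev's inequality,

$$S=(c_*+o(1))\sum_j\delta_j^{-1/3}\quad\text{if }p\to\infty.\tag{6}$$

The next lemma uses the invariant polygon of Dmitriev and Dynkin [3].

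**Lemma 2.** *Let $C$ be stochastic and $C\mathbf x=\lambda\mathbf x$, where $\lambda=e^{-\delta}e(\theta)$ and $\max_i|x_i|=1$. If $g_m(\theta)<1/4$, then at least $N(\lambda)$ indices $i$ satisfy*

$$|x_i|\ge e^{-m\delta}\cos(2\pi g_m(\theta)).$$

*Proof.* The polygon $K=\operatorname{conv}\{x_i\}$ satisfies $\lambda K\subset K$. Writing $\lambda$ times each vertex as a convex combination of the vertices gives a stochastic matrix with eigenvalue $\lambda$. Hence $K$ has at least $N(\lambda)$ vertices.

We may assume that $1\in K$, so that $1,\lambda,\dots,\lambda^m\in K$. The support function of $K$ is then at least $e^{-m\delta}\cos(2\pi g_m(\theta))$ in every direction. Thus $K$ contains the centered disc of that radius, and no vertex is interior to this disc. □

## 3 | AN EXACT FORMULA FOR FEW EIGENVALUES

In this section, we show that two eigenvalues can share one of the states in Lemma 2 only if their arguments have a common approximate period.

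**Theorem 1.** *Let $p\ge2$ and $\lambda_j=e^{-\delta_j}e(\theta_j)$ with $\delta_j>0$. Let $n\ge\sum_jN(\lambda_j)$ be an integer, and put $\rho_j=\sqrt{n\delta_j}+g_n(\theta_j)$. Suppose that there are no $j\ne k$ and $q\in\{1,\dots,n\}$ with*

$$\|q\theta_j\|\le10\rho_j\quad\text{and}\quad\|q\theta_k\|\le10\rho_k.\tag{7}$$

*Then $N(\lambda_1,\dots,\lambda_p)=\sum_jN(\lambda_j)$.*

*Proof.* By Dirichlet's theorem, for each $k$ some $q\le n$ satisfies $\|q\theta_k\|\le1/(n+1)\le2g_n(\theta_k)$. The hypothesis therefore forces $\rho_j<1/20$ for all $j$.

Suppose that a stochastic matrix $C$ of order less than $\sum_jN(\lambda_j)$ has all the eigenvalues $\lambda_j$. Then some state $i$ satisfies the conclusion of Lemma 2, with $m=n$, for two indices $j\ne k$. Run the Markov chain $X_0=i,X_1,\dots,X_n$ with transition matrix $C$.

Let $\mathbf x$ be the normalized eigenvector for $\lambda_j$. Then $M_r=\lambda_j^{-r}x_{X_r}/x_i$ is a martingale with $M_0=1$, and

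$$\mathbb E|M_n-1|^2\le\frac{e^{4n\delta_j}}{\cos^2(2\pi g_n(\theta_j))}-1\le44\rho_j^2.$$

By Doob's inequality, $\max_{r\le n}|M_r-1|<10\rho_j$ with probability at least $0.56$. The same holds for the index $k$, so some trajectory has both properties.

This trajectory repeats a state, say $X_r=X_{r+q}$ with $1\le q\le n$. Then $\lambda_j^q=M_r/M_{r+q}$, whence $2\pi\|q\theta_j\|\le2\arcsin(10\rho_j)\le10\pi\rho_j$. The same $q$ works for $k$. This gives (7), a contradiction. □

**Corollary 1.** *Fix $p\ge2$ and $\alpha>2/3$. For almost every $(\theta_1,\dots,\theta_p)$, there is $\delta_0>0$ such that $N=\sum_jN(\lambda_j)$ whenever*

$$\max_j\delta_j\le\min\{\delta_0,(\min_j\delta_j)^\alpha\}.$$

*The same holds for real algebraic $\theta_j$ such that $1,\theta_j,\theta_k$ are linearly independent over $\mathbb Q$ for all $j\ne k$.*

*Proof.* For every $\epsilon>0$, there is $c>0$ with $\|q\theta_j\|\,\|q\theta_k\|\ge cq^{-1-\epsilon}$ for all $q\ge1$ and $j\ne k$. This follows from the Borel–Cantelli lemma in the first case, and it is Schmidt's theorem [14] in the second. In this proof, constants may depend on $\epsilon$, $p$, and the $\theta_j$.

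By (3), the smaller Farey denominator of order $m$ of each $\theta_j$ is $\gtrsim m^{1-\epsilon}$. Put $\delta=\min_j\delta_j$ and $n=\lceil\delta^{-1/3-\epsilon}\rceil$. For small $\delta$, Lemma 1 gives $N(\lambda_j)\le n/p$. Moreover, $\rho_j^2\lesssim n\delta^\alpha+n^{-2+2\epsilon}$, which is $o(n^{-1-\epsilon})$ if $\epsilon$ is small. This excludes (7). □

**Corollary 2.** *Under Assumption 1, if $p=o(\delta^{-1/12})$, then $N=\sum_jN(\lambda_j)$ w.h.p.*

*Proof.* Take $n=\lceil\omega p\delta^{-1/3}\rceil$, where $\omega\to\infty$ and $\omega^2p^4\delta^{1/3}\to0$. By (5), $n\ge S$ w.h.p. By (3), the probability that some $g_n(\theta_j)$ exceeds $\sqrt{n\delta}$ is $O(p(\omega p)^{-3/2})$. The probability that (7) holds for some $j,k,q$, with $\rho_j$ and $\rho_k$ replaced by $2\sqrt{n\delta}$, is $O(p^2n^2\delta)=o(1)$. □

## 4 | RETURN-TIME ESTIMATES

For larger $p$, we need to bound the number of eigenvalues that one state can serve. From now on, $\delta$ is smaller than a suitable absolute constant.

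For a stochastic matrix $C$, let $G(z)=(I-zC)^{-1}$, $|z|<1$. Decomposing paths at their first visit to a state $k$ gives

$$G_{kk}(z)=\frac1{1-f_k(z)},\qquad |G_{ik}(z)|\le\min\{|G_{kk}(z)|,\,G_{ik}(|z|)\},\tag{8}$$

where $f_k$ is the generating function of the first return time to $k$. Hence, for $\gamma\ge\delta$, the function $t\mapsto1/G_{kk}(e^{-\gamma}e(t))$ belongs to the class

$$\mathcal F=\Big\{\varphi(t)=1-\sum_{m\ge1}w_me(mt)\ :\ w_m\ge0,\ \sum_mw_me^{\delta m}\le1\Big\}.$$

Every $\varphi\in\mathcal F$ satisfies $|\varphi(-t)|=|\varphi(t)|<2$. With $\kappa=\varphi(0)$, we also have

$$\delta\sum_mmw_m\le\kappa,\qquad \operatorname{Re}\varphi(t)=\kappa+\frac12\sum_mw_m|1-e(mt)|^2\ge\kappa+8\sum_mw_m\|mt\|^2.\tag{9}$$

**Lemma 3.** *Let $\varphi\in\mathcal F$ and $L_\eta=\{t:|\varphi(t)|\le\eta\}$.*

1. *$|L_\eta|\le2\eta$.*
2. *If $\eta\le1/2$ and $t\in L_\eta$, then $\|mt\|\le\sqrt\eta/2$ for some $1\le m\le2\eta/\delta$.*
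3. *If $\kappa\le\eta$, $t_1,\dots,t_b\in L_\eta$, and $|\tau|\le\delta$, then $t_1+\dots+t_b+\tau\in L_{(b^2+8)\eta}$.*

*Proof.* Part 1 is Kolmogorov's weak-type argument. The function $\eta/(\eta+\varphi)$ extends analytically to the unit disc, so its mean is $\eta/(\eta+1)$. Its real part is nonnegative everywhere and at least $1/2$ on $L_\eta$.

For part 2, (9) gives $\sum_mw_m(\delta m+8\|mt\|^2)\le\eta$, while $\sum_mw_m=1-\kappa\ge1/2$.

For part 3, put $s_i=t_1+\dots+t_i$ and $u_{im}=1-e(mt_i)$. Applying the identity $1-e(ms_i)=\sum_{h\le i}u_{hm}e(ms_{h-1})$ twice, we obtain

$$
\begin{aligned}
\varphi(s_b+\tau)={}&\kappa+\sum_i(\varphi(t_i)-\kappa)-\sum_{h<i}\sum_mw_mu_{hm}u_{im}\,e(ms_{h-1})\\
&+\sum_m\delta mw_m\,e(ms_b)\frac{1-e(m\tau)}{\delta m}.
\end{aligned}\tag{10}
$$

By (9) and the Cauchy–Schwarz inequality,

$$|\varphi(t_i)-\kappa|\le\eta,\qquad\sum_mw_m|u_{hm}u_{im}|\le2\eta,\qquad\sum_m\delta mw_m\le\eta.\tag{11}$$

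Thus $|\varphi(s_b+\tau)|\le(1+b+b(b-1)+2\pi)\eta\le(b^2+8)\eta$. □

The matrix may be chosen after the arguments are known, so we need estimates that are uniform over $\mathcal F$. We obtain them from maximal dissociated subsets, a device from additive combinatorics; see, for example, Chang [15].

Let $b=\lfloor\log_2(1/\delta)\rfloor$. For $B\subset\{1,\dots,p\}$ with $|B|\le b$, define

$$U_B=\Big\{\sum_{i\in B}a_i\theta_i+\tau:\ a_i\in\{0,\pm1\},\ |\tau|\le\delta\Big\},\qquad J_B=\{j:\theta_j\in U_B\}.$$

**Lemma 4.** *Let Assumption 1 hold with $p\le1/\delta$. There is an event $\mathcal E$ of probability at least $1-e^{-\ell^2}$ on which the following is true. Whenever $\varphi\in\mathcal F$, $\eta>0$, and $J=\{j:|\varphi(\theta_j)|\le\eta\}$ is nonempty, there is $B$ with $|B|\le b$ such that*

$$B\subset J\subset J_B,\qquad |J_B|\lesssim\ell^2(p\eta+1).\tag{12}$$

*Proof.* There are at most $(p+1)^b\le e^{2\ell^2}$ sets $B$. Given $(\theta_i)_{i\in B}$, the number $|J_B\setminus B|$ is binomial with mean at most $p|U_B|$. It exceeds $2p|U_B|+3\ell^2$ with probability at most $e^{-3\ell^2}$. Let $\mathcal E$ be the event that this happens for no $B$.

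Given $\varphi$ and $\eta$, choose a maximal $B\subset J$ such that $\|\sum_{i\in B}a_i\theta_i\|>\delta$ for every nonzero vector $a\in\{0,\pm1\}^B$. The $2^{|B|}$ subset sums are $\delta$-separated, so $|B|\le b$. Maximality gives $J\subset J_B$. Since $J$ is nonempty, $\kappa\le\eta$. Lemma 3 now gives $U_B\subset L_{(b^2+8)\eta}$ and $|U_B|\le2(b^2+8)\eta$. On $\mathcal E$, this proves (12). □

Summing (12) over dyadic values of $\eta$ shows that, on $\mathcal E$,

$$\sum_{j:\,|\varphi(\theta_j)|>\eta_0}\frac1{|\varphi(\theta_j)|}\lesssim\ell^2\Big(p\ell+\frac1{\eta_0}\Big)\quad\text{for all }\varphi\in\mathcal F,\qquad\text{where }\eta_0:=\ell^4\delta^{2/3}.\tag{13}$$

We turn to the values below $\eta_0$. Put $h=\delta^{1/3}$. Call $\theta$ *regular* if $\|m\theta\|\ge h\ell^{-6}$ for $1\le m\le\ell^5/h$. The irregular points have measure at most $2/\ell$. Say that $\theta$ and $\theta'$ *interfere* if some $\varphi\in\mathcal F$ satisfies $|\varphi(\theta)|\le\eta_0$ and $|\varphi(\theta')|\le\eta_0$.

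**Lemma 5.** *Let $\theta,\theta'$ be independent and uniform. The probability that $\theta$ is regular and interferes with $\theta'$ is $O(\ell^{80}\delta^{2/3})$.*

*Proof.* Let $\theta$ be regular, and let $\varphi$ witness the interference. Let $r_m\in(-1/2,1/2]$ represent $m\theta$ modulo $1$. By (9),

$$\sum_mw_m\ge1-\eta_0,\qquad\sum_mmw_m\le\ell^4/h,\qquad\sum_mw_mr_m^2\le\eta_0/8.$$

The first two bounds and regularity give $\sum_mw_m|r_m|\ge h\ell^{-6}/2$. On the other hand, $|\operatorname{Im}\varphi(\theta)|\le\eta_0$ and $\sin2\pi r=2\pi r+O(r^2)$ give $|\sum_mw_mr_m|\lesssim\eta_0$. Thus the positive and the negative $r_m$ each contribute at least $h\ell^{-6}/5$ to $\sum_mw_m|r_m|$. By the Cauchy–Schwarz inequality, each sign carries $w$-mass at least $\ell^{-16}/4$.

We also have $\sum_mw_m(\delta m+\|m\theta\|^2+\|m\theta'\|^2)\le2\eta_0$. Consequently, there are $q,s\le8\ell^{20}/h$ with $r_q>0>r_s$ and

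$$\theta,\theta'\in Y_{q,s}:=\{t:\|qt\|\le y,\ \|st\|\le y\},\qquad y=3\ell^{10}h.$$

The number $sr_q-qr_s$ is a positive integer multiple of $\gcd(q,s)$. Hence

$$\gcd(q,s)\le(q+s)y.\tag{14}$$

We claim that (14) implies $|Y_{q,s}|\le12y^2$. Dividing $q$ and $s$ by their greatest common divisor preserves the measure. We may therefore assume that they are coprime, with $q\ge s$ and $1\le2qy$. A point of $Y_{q,s}$ lies within $y/q$ of some $a/q$ with $\|sa/q\|\le2y$. There are at most $4qy+1$ such residues $a$, so $|Y_{q,s}|\le(4qy+1)2y/q\le12y^2$.

Summing over $q$ and $s$ bounds the probability by $(8\ell^{20}/h)^2(12y^2)^2\lesssim\ell^{80}h^2$. □

Our last estimate shows cancellation, and not only a bound on size. Let $\sigma_1,\dots,\sigma_p$ be independent uniform signs, independent of the $\theta_j$. We use two standard facts.

- If $Z_1,\dots,Z_k$ each depend on at most $m$ signs, and change by at most $c$ when one sign changes, then $\mathbb E\max_i|Z_i-\mathbb EZ_i|\lesssim c\sqrt{m\log(2k)}$. This follows from the bounded differences inequality [16].
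- If $H_j:\mathbb R^k\to\mathbb R$ are $L$-Lipschitz in the Euclidean norm, then Maurer's contraction inequality [17] gives, for any bounded family of vectors $v_j(a)\in\mathbb R^k$,

$$\mathbb E\sup_a\sum_j\sigma_jH_j(v_j(a))\le\sqrt2\,L\sum_{r=1}^k\mathbb E\sup_a\sum_j\sigma_jv_{jr}(a).\tag{15}$$

Define the truncated reciprocal $R_\eta(z)=\operatorname{Re}z/\max\{|z|,\eta\}^2$. It equals $\operatorname{Re}(1/z)$ when $|z|\ge\eta$.

**Lemma 6.** *Let Assumption 1 hold with $p\le1/\delta$, and let $\eta_*\in[1/p,1]$ be a power of $2$. Then*

$$\mathbb E\sup_{\varphi\in\mathcal F}\sum_j\sigma_jR_{\eta_*}(\varphi(\theta_j))\lesssim\ell^4\sqrt{p/\eta_*}.$$

*Proof.* The complement of $\mathcal E$ contributes at most $\delta^{-2}e^{-\ell^2}$. We therefore fix the $\theta_j$ in $\mathcal E$. Write

$$R_{\eta_*}=R_2+\sum_{\eta=2\eta_*,4\eta_*,\dots,2}(R_{\eta/2}-R_\eta),$$

and assign the scale $\eta=2$ to the first term. A term $\chi$ of scale $\eta$ is $O(1/\eta)$ and has Lipschitz constant $O(\eta^{-2})$. Also, $\chi(\varphi(t))=0$ whenever $|\varphi(t)|>\eta$. It suffices to show that $\chi$ contributes $O(\ell^4\sqrt{p/\eta})$.

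Put $M=\ell^2p\eta$. For each set $B$ supplied by Lemma 4 at level $\eta$, we have $|J_B|\lesssim M$. Let $\mathcal F_B$ consist of all $\varphi\in\mathcal F$ with $\varphi(0)\le\eta$ and $|\varphi(\theta_i)|\le\eta$ for $i\in B$. Define

$$Z_B=\sup_{\varphi\in\mathcal F_B}\sum_{j\in J_B}\sigma_j\chi(\varphi(\theta_j)).$$

By (12), the supremum over $\mathcal F$ of $\sum_j\sigma_j\chi(\varphi(\theta_j))$ is at most $\max\{0,\max_BZ_B\}$. By the two facts above, its expectation is

$$\lesssim\eta^{-1}\ell\sqrt M+\eta^{-2}\max_B\ \mathbb E\sup_{\varphi\in\mathcal F_B}\Big|\sum_{j\in J_B}\sigma_j\varphi(\theta_j)\Big|.\tag{16}$$

Fix $B$, and fix a representation $\theta_j=\sum_{i\in B}a_{ji}\theta_i+\tau_j$ for each $j\in J_B$. Apply (10) to these representations. It expresses the vector $(\varphi(\theta_j))_{j\in J_B}$ as a linear combination of the vectors whose $j$th entries are

$$1,\qquad \mathbf 1_{\{a_{ji}=a\}},\qquad \mathbf 1_{\{a_{jk}=a,\ a_{ji}=a'\}}\,e\Big(m\sum_{r\in B,\,r<k}a_{jr}\theta_r\Big),\qquad e(m(\theta_j-\tau_j))\frac{1-e(m\tau_j)}{\delta m}.$$

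Here $i,k\in B$, $k<i$, $a,a'\in\{\pm1\}$, and $m\ge1$. These vectors do not depend on $\varphi$, and their entries are bounded by $2\pi$. By (11), the moduli of the coefficients sum to $O(\ell^2\eta)$.

The terms with $m>\delta^{-2}$ have total coefficient $O(\ell^2\delta^{-1}e^{-1/\delta})$ and are negligible. There remain $O(\ell^2\delta^{-2})$ vectors, so the last expectation in (16) is $O(\ell^2\eta\sqrt{M\ell})$. Thus (16) is $O(\ell^4\sqrt{p/\eta})$. □

## 5 | THE LEAST ORDER FOR MANY EIGENVALUES

We first prove that the direct sum is asymptotically optimal almost up to $p=\delta^{-2/3}$. We then give a construction that is better beyond this point, and a matching lower bound.

### 5.1 | The additive range

**Theorem 2.** *Under Assumption 1, if $p\le\delta^{-2/3}\ell^{-81}$, then*

$$N=(1+o(1))\sum_jN(\lambda_j).$$

*If also $p\to\infty$, then $N=(c_*+o(1))\sum_j\delta_j^{-1/3}$.*

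*Proof.* Let $C$ be a realizing matrix of order $N$. By (1), (5), and Lemma 4, we may assume that $N\le\ell p\delta^{-1/3}$ and that $\mathcal E$ holds. Put

$$z_j=e^{-9\delta}e(-\theta_j),\qquad H_j=\{k:|G_{kk}(z_j)|\ge1/\eta_0\},\qquad T_j=\sum_{k\notin H_j}|G_{kk}(z_j)|.$$

Call $j$ *good* if $\theta_j$ is regular, interferes with no other $\theta_{j'}$, and $T_j\le1/(100\delta)$. The sets $H_j$ for good $j$ are pairwise disjoint.

Applying (13) to every state gives $\sum_jT_j\lesssim N\ell^2(p\ell+1/\eta_0)$. Hence the third condition fails for

$$O\big(p\,(p\delta^{2/3}\ell^4+\ell^{-1})\big)=O(p/\ell)$$

indices. By Lemma 5 and the bound on irregular points, the expected number of indices failing one of the first two conditions is also $O(p/\ell)$. Thus all but $o(p)$ indices are good.

Let $j$ be good, and let $\mathbf x$ be an eigenvector for $\lambda_j$ with $\max_i|x_i|=1$. Put $m=\lceil2\ell^6/h\rceil$. Dirichlet's theorem gives a reduced fraction $a/q$ with $q\le m$ and $|q\theta_j-a|\le1/m$. Regularity forces $q>\ell^5/h$, so $g_m(\theta_j)\le2/q\to0$. Also, $m\delta\to0$. By Lemma 2, the set $V_j=\{i:|x_i|\ge0.9\}$ has at least $N(\lambda_j)$ elements.

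We have $G(z_j)\mathbf x=(1-e^{-9\delta-\delta_j})^{-1}\mathbf x$. For $i\in V_j$, (8) therefore yields

$$\frac{0.9}{10\delta}\le\sum_k|G_{ik}(z_j)|\le\sum_{k\in H_j}G_{ik}(e^{-9\delta})+T_j.$$

So row $i$ of the nonnegative matrix $G(e^{-9\delta})$ has mass at least $0.08/\delta$ on $H_j$. Its total mass is $(1-e^{-9\delta})^{-1}<0.16/\delta$. Since the sets $H_j$ are disjoint for good $j$, so are the sets $V_j$. It follows that

$$N\ge\sum_{j\text{ good}}N(\lambda_j).$$

By the Cauchy–Schwarz inequality and (5), the remaining indices contribute $o(p\delta^{-1/3})=o(S)$ to $S$. This proves the first assertion, and (6) gives the second. □

### 5.2 | A construction for many eigenvalues

The following result is deterministic. It places almost all the eigenvalues in one companion matrix.

**Proposition 1.** *Let $\delta$ be sufficiently small and $\delta^2\le\gamma\le\delta/16$. Let $\Lambda$ be a finite self-conjugate set of points $\lambda=e^{-\delta_\lambda}e(\theta_\lambda)$ with $|\delta_\lambda-\delta|\le\gamma/2$. Suppose that an integer $D$ satisfies*

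$$\sum_{\lambda\in\Lambda}P_\gamma(t-\theta_\lambda)\le D\quad\text{for all }t.\tag{17}$$

*Then $N(\Lambda)\le D+O(A/\delta)$, where $A=\gamma D+\log(1/\gamma)$.*

*Proof.* Integrating (17) over $\|t\|\le5\delta$ shows that $O(\delta D)=O(A/\delta)$ points have $\|\theta_\lambda\|\le4\delta$. Each lies in the convex hull of the 100th roots of unity, and so is an eigenvalue of a circulant stochastic matrix of order 100. We realize these points by a direct sum. Let $\Lambda'$ be the set of remaining points. For $\lambda\in\Lambda'$, put $\zeta_\lambda=e^{-\delta}/\bar\lambda=e^{\delta_\lambda-\delta}e(\theta_\lambda)$.

**Step 1. Completing the arguments.** The density $\nu(t)=D-\sum_{\lambda\in\Lambda}P_\gamma(t-\theta_\lambda)$ is nonnegative and has integer mass $D-|\Lambda|$. Cut $\mathbb T$ into arcs of $\nu$-mass one, and choose a point in each. Together with all the $\theta_\lambda$, these give $D$ arguments $\vartheta$. Set

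$$Q_0(z)=\prod_\vartheta(1-ze(-\vartheta)),\qquad L_a(t)=\log|1-e^{-a}e(t)|.$$

The function $L_\gamma$ has mean zero and total variation $O(\log(1/\gamma))$, and $L_\gamma*P_\gamma=L_{2\gamma}$. Comparing the sum over the added points with $L_\gamma*\nu$, we get

$$\log|Q_0(e^{-\gamma}e(t))|=\sum_{\lambda\in\Lambda}(L_\gamma-L_{2\gamma})(t-\theta_\lambda)+O(\log(1/\gamma)).$$

Direct differentiation gives

$$|\partial_aL_a(t)|\le\tfrac12\big(1+P_{|a|}(t)\big),\qquad a\ne0.\tag{18}$$

By (17) and (18), $\log|Q_0|=O(A)$ on $|z|=e^{-\gamma}$. By reflection, the same holds on $|z|=e^\gamma$.

**Step 2. A contour avoiding the point $1$.** By the maximum principle, $\log|Q_0|\le O(A)$ on the unit circle. Apply the Poisson formula for $\log|Q_0|$ at $e^{-\gamma}e(\pm5\delta/2)$. The corresponding arc $\pm[2\delta,3\delta]$ has harmonic measure at least $1/2$. It therefore contains a point $t_\pm$ with $\log|Q_0(e(t_\pm))|\ge-O(A)$. Define

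$$\Omega=\{re(t):e^{-\gamma}<r<e^\gamma,\ t_+<t<1+t_-\}.$$

This domain contains every $\zeta_\lambda$. Since $|1-re(t)|\ge\sqrt r\,|1-e(t)|$, we have $\log|Q_0|\ge-O(A)$ on all of $\partial\Omega$.

Obtain $Q$ from $Q_0$ by replacing the factor of each $\lambda\in\Lambda'$ with $1-z/\zeta_\lambda$. On the circles $|z|=e^{\pm\gamma}$ and on $\partial\Omega$, this changes $\log|Q_0|$ by $O(\gamma D)$. Indeed, in applying (18) we have $|a|\le3\gamma/2$, and either $|a|\ge\gamma/2$ or $\|t-\theta_\lambda\|\ge\delta$. In both cases $P_{|a|}(t-\theta_\lambda)\lesssim P_\gamma(t-\theta_\lambda)$. Hence $|Q|\ge e^{-O(A)}$ on $\partial\Omega$, and the coefficients of $Q$ are at most $e^{O(A)}$ in modulus.

**Step 3. Interpolation with nonnegative coefficients.** Let $w=\lceil1/\delta\rceil$, so that $\gamma w\le1/8$. Let $m=\lceil K_0A\rceil$, where $K_0$ is a large absolute constant. Define

$$V(z)=\frac1w\sum_{i=0}^{w-1}z^i,\qquad E(z)=V(z)^m\sum_{i=0}^{D+mw-1}z^i,\qquad H(z)=z^{-3mw}-e^mz^{-mw}E(z).$$

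The coefficients of $E$ lie in $[0,1]$, and those of degrees $mw,\dots,mw+D-1$ equal $1$. On $\overline\Omega$, we have $|1-z|\ge7\delta$ and $|1-z^w|\le2.2$, so $|V|\le1/e$. Therefore

$$|H|\le e^{3m/8}+(D+mw)e^{\gamma D+m/4}\le e^{m/2}\quad\text{on }\overline\Omega,$$

where we used $D\le e^A$ and $w\le e^A$.

Hermite's formula

$$R(z)=\frac1{2\pi\mathrm i}\int_{\partial\Omega}\frac{H(v)}{Q(v)}\,\frac{Q(v)-Q(z)}{v-z}\,dv$$

defines a polynomial of degree less than $D$ with $R(\zeta_\lambda)=H(\zeta_\lambda)$ for $\lambda\in\Lambda'$. By Step 2, its coefficients have modulus at most $e^{m/2+O(A)}\le e^m$. We may replace them by their real parts, since $H$ has real coefficients and the set of $\zeta_\lambda$ is self-conjugate.

It follows that

$$c(z)=z^{2mw}\big(e^mE(z)+z^{mw}R(z)\big)$$

has nonnegative coefficients and degree less than $D+4mw$. Moreover,

$$c(\zeta_\lambda)=1,\qquad c(e^{-\delta})\le2e^{-m}(D+2mw)\le1.$$

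**Step 4. The matrix.** Write $c(e^{-\delta}z)=\sum_{i=1}^Lf_iz^i$. The matrix with first row $(f_1,\dots,f_L)$, ones on the subdiagonal, and zeros elsewhere is substochastic. Its characteristic polynomial $z^L-\sum_if_iz^{L-i}$ vanishes on $\Lambda'$. Adding one absorbing state makes it stochastic. The resulting order is at most $D+4mw=D+O(A/\delta)$. □

**Theorem 3.** *Under Assumption 1, let $32\le K\le1/\delta$. With probability at least $1-\delta^2$,*

$$2p<N\le2p+O(p/K+K^3\ell/\delta).\tag{19}$$

*In particular, $N\lesssim p+\ell/\delta$ w.h.p. and in expectation. If $p\delta/\ell\to\infty$, then $N=(2+o(1))p$.*

*Proof.* Almost surely, the numbers $1,\lambda_j,\bar\lambda_j$ are distinct, which gives the lower bound.

Put $\gamma=\delta/K$, and divide $[\delta/2,\delta]$ into at most $K$ intervals of length at most $\gamma$. Consider one interval, containing $p'$ of the $\delta_j$. For these eigenvalues and their conjugates, the sum in (17) consists of $p'$ independent terms, each in $[0,6/\gamma]$ and of mean $2$. By Bernstein's inequality [16], at a fixed $t$ it is at most

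$$2p'(1+1/K)+O(K\ell/\gamma)$$

with probability at least $1-\delta^{10}$.

Take a union bound over the intervals and over a grid in $t$ of spacing $\gamma/K$. Since $|(\log P_\gamma)'|\lesssim1/\gamma$, (17) holds with $D=2p'+O(p'/K+K^2\ell/\delta)$. Applying Proposition 1 at the midpoint of each interval and taking a direct sum proves (19).

The choice $K=32$ gives $N\lesssim p+\ell/\delta$. On the exceptional event, Lemma 1 gives $N\lesssim p\delta^{-1/2}$, so the bound also holds in expectation. For the last assertion, take $K=\min\{1/\delta,(p\delta/\ell)^{1/4}\}$. □

### 5.3 | Optimality of the construction

The factor $\ell$ in Theorem 3 is necessary as soon as $p$ exceeds $\delta^{-2/3}$ by a power of $1/\delta$.

**Theorem 4.** *Fix $0<\epsilon<1/3$. Under Assumption 1, if $p\ge\delta^{-2/3-\epsilon}$, then w.h.p.*

$$N>\frac{\epsilon}{48}\,\frac{\ell}{\delta}.$$

*Consequently, $N=\Theta_\epsilon(p+\ell/\delta)$ w.h.p. throughout this range.*

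*Proof.* By discarding eigenvalues, we may assume that $p=\lceil\delta^{-2/3-\epsilon}\rceil$. Put

$$n=\Big\lfloor\frac{\epsilon\ell}{48\delta}\Big\rfloor,\qquad \xi=\delta^{\epsilon/12},\qquad T=\frac\delta\xi,\qquad M=\lceil\xi^{-3}\rceil.$$

Let $\eta_*$ be the power of $2$ in $[\delta^{2/3}\xi,2\delta^{2/3}\xi)$, so that $p\eta_*\ge\xi^{-11}$.

For each stochastic matrix $C$ of order $n$, we construct tests that are small at eigenvalues and larger on average. Lemma 6 will show that no $C$ makes all the tests small at the random arguments.

**Step 1. A function vanishing at the eigenvalues.** Let $\mu$ run over the eigenvalues of $e^{-\delta}C$, and put

$$\mathcal B(z)=\prod_\mu\frac{z-\mu}{1-\bar\mu z},\qquad \beta_j(\theta)=\big|\mathcal B(e^{-\delta-\delta_j}e(\theta))\big|\in[0,1].$$

If $\lambda_j$ is an eigenvalue of $C$, then $\beta_j(\theta_j)=0$. By Jensen's formula and Jensen's inequality,

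$$\int_{\mathbb T}\beta_j\ge\exp\int_{\mathbb T}\log\beta_j=\prod_\mu\max\{e^{-\delta-\delta_j},|\mu|\}\ge e^{-2\delta n}\ge\xi^{1/2}.\tag{20}$$

Let $\varphi_k(t)=1/G_{kk}(e^{-\delta}e(t))\in\mathcal F$. The derivative of $\arg\mathcal B(e(t))$ is $2\pi\psi(t)$, where

$$\psi(t)=\sum_\mu\frac{1-|\mu|^2}{|e(t)-\mu|^2}=\sum_{k=1}^n\Big(2\operatorname{Re}\frac1{\varphi_k(t)}-1\Big).$$

The second equality follows by taking the trace of $G$, since the spectrum is self-conjugate. We have $\psi\ge0$ and $\int_{\mathbb T}\psi=n$. Define also

$$\tilde\psi(t)=\sum_{k=1}^n\big(2R_{\eta_*}(\varphi_k(t))-1\big).$$

Let $\mathcal G$ be the set of $\theta$ such that $\|m\theta\|>\sqrt{\eta_*}$ for all $1\le m\le2\eta_*/\delta$. It does not depend on $C$, and its complement has measure at most $4\eta_*^{3/2}/\delta=O(\xi)$. For these $m$, we have $mT\le2\eta_*/\xi<\sqrt{\eta_*}/2$. Part 2 of Lemma 3 therefore gives $\tilde\psi=\psi$ on $[\theta-T,\theta+T]$ for every $\theta\in\mathcal G$.

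**Step 2. The tests.** Put $t_r=rT/M$ for $|r|\le M$, and define

$$y_r(\theta)=\int_0^{t_r}\tilde\psi(\theta+u)\,du,\qquad \pi_{jr}=\int_{t_r}^{t_{r+1}}P_{\delta+\delta_j}(u)\,du\le2\xi^2\quad(r<M).$$

Our tests are

$$F_j^C(\theta)=\mathbf 1_{\mathcal G}(\theta)\left(\Big|\sum_{r=-M}^{M-1}\pi_{jr}\,e(y_r(\theta))\Big|-4\pi\xi^2\,|y_M(\theta)-y_{-M}(\theta)|\right).$$

By the Poisson formula,

$$\beta_j(\theta)=\left|\int_{-1/2}^{1/2}e\Big(\int_0^t\psi(\theta+u)\,du\Big)P_{\delta+\delta_j}(t)\,dt\right|.$$

The range $|t|>T$ contributes $O(\xi)$. For $\theta\in\mathcal G$, replace the increasing phase by $y_r(\theta)$ on each $[t_r,t_{r+1}]$. The total error is at most

$$2\pi\sum_r\pi_{jr}(y_{r+1}-y_r)\le4\pi\xi^2(y_M-y_{-M}).$$

Thus, on $\mathcal G$,

$$\beta_j(\theta)-O(\xi)-8\pi\xi^2\int_{-T}^T\psi(\theta+u)\,du\ \le\ F_j^C(\theta)\ \le\ \beta_j(\theta)+O(\xi).$$

Since $Tn\le\ell/\xi$, (20) gives $\int_{\mathbb T}F_j^C\ge\xi^{1/2}-O(\xi\ell)$. If $\lambda_j$ is an eigenvalue of $C$, then $F_j^C(\theta_j)\le O(\xi)$. Hence, for small $\delta$, the event $N\le n$ implies

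$$Z:=\sup_C\ \frac1p\sum_j\Big(\int_{\mathbb T}F_j^C-F_j^C(\theta_j)\Big)\ge\tfrac12\xi^{1/2}.\tag{21}$$

**Step 3. A uniform bound.** By symmetrization [16],

$$\mathbb EZ\le\frac2p\,\mathbb E\sup_C\sum_j\sigma_jF_j^C(\theta_j).$$

For fixed $\theta_j$, the value $F_j^C(\theta_j)$ depends on $C$ only through the vector $(y_r(\theta_j))_{|r|\le M}$, and it is $O(1)$-Lipschitz in this vector. We may therefore apply (15).

Each $y_r$ is an integral, over an interval of length at most $T$, of $n$ terms $2R_{\eta_*}(\varphi_k(\theta_j+u))-1$. The constant terms contribute zero in expectation. For fixed $u$, the points $\theta_j+u$ are independent and uniform, so Lemma 6 gives

$$\mathbb EZ\lesssim MTn\,\ell^4(p\eta_*)^{-1/2}\lesssim\ell^5\xi^{3/2}=o(\xi).$$

To pass to the positive part of $Z$, bound $Z$ below by the term for $C=I$. On $\mathcal G$, the points $\theta+u$ with $|u|\le T$ have distance at least $\sqrt{\eta_*}/2$ from $0$. For $C=I$ we have $\psi=nP_\delta$, so $\psi(\theta+u)\lesssim n\delta/\eta_*\le n$. Hence $F_j^I=O(1)$, and $\mathbb E\max\{-Z,0\}\lesssim p^{-1/2}=o(\xi)$.

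Thus $\mathbb E\max\{Z,0\}=o(\xi)$. By Markov's inequality, (21) has probability $o(\xi^{1/2})$. The final assertion follows from Theorem 3. □

*Remark 1.* Suppose that all the moduli equal $e^{-\delta}$, that the order $n$ is given, and that $p=\lfloor n^\alpha\rfloor$. Realizability is monotone in $\delta$, because mixing $C$ with the matrix of entries $1/n$ scales all non-Perron eigenvalues by the same factor. Theorems 2–4 show that the threshold for realizability is

$$\delta\sim(c_*p/n)^3\quad\text{for }0<\alpha<\tfrac23,\qquad\qquad \delta=\Theta_\alpha\Big(\frac{\log n}{n}\Big)\quad\text{for }\tfrac23<\alpha<1.$$

### 5.4 | The case of arbitrary moduli

Let $0<\delta_1\le\dots\le\delta_p$ be arbitrary, put $\delta_{p+1}=\infty$, and define

$$\Phi=p+\min_{0\le k\le p}\Big(\sum_{j\le k}\delta_j^{-1/3}+\frac1{\delta_{k+1}}\Big).$$

**Theorem 5.** *Let $\lambda_j=e^{-\delta_j}e(\theta_j)$, with independent uniform $\theta_j$. As $\delta_1\to0$, with no restriction on $p$ or on the other moduli, we have w.h.p.*

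$$\Phi\,(\log\Phi)^{-84}\le N\le\Phi\,(\log\Phi)^2.$$

*Proof.* Put $\ell_1=\log(1/\delta_1)$. Since $\Phi\ge\delta_1^{-1/3}$, we have $\ell_1\le3\log\Phi$. For $\nu\ge0$, let $p_\nu$ count the $\delta_j$ in $(2^{-\nu-1},2^{-\nu}]$.

Let $k$ attain the minimum in $\Phi$. Realize separately the eigenvalues with $j\le k$, and those with $\delta_j$ above a small absolute constant. Apply Theorem 3 to each dyadic group of the others. By Lemma 1,

$$\mathbb EN\lesssim p+\sum_{j\le k}\delta_j^{-1/3}+\frac{\ell_1}{\delta_{k+1}}\lesssim\Phi\log\Phi.$$

Markov's inequality gives the upper bound.

For the lower bound, put $\Psi=\max_\nu\min\{p_\nu2^{\nu/3},2^\nu\}$, which tends to infinity. A group containing some $\delta_j<1/(2\Psi)$ has $2^\nu>\Psi$, and hence $p_\nu2^{\nu/3}\le\Psi$. Taking $k$ to be the number of such $j$ gives

$$\Phi\lesssim p+\ell_1\Psi.$$

Now choose $\nu$ attaining $\Psi$, and put $\delta=2^{-\nu}$, which tends to zero. Apply Theorem 2 and (5) to $\min\{p_\nu,\lfloor\delta^{-2/3}\ell^{-81}\rfloor\}$ eigenvalues of this group. We obtain $N\ge\Psi\ell_1^{-82}$ w.h.p. Since also $N\ge p$, it follows that $\Phi\lesssim\ell_1^{83}N$, which proves the lower bound. □

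## 6 | CONCLUDING REMARKS

We have extended the least order problem solved by Karpelevič from one eigenvalue to many eigenvalues with typical arguments. Two constructions are enough: separate Karpelevič blocks for the eigenvalues closest to the unit circle, and long companion matrices for the rest. The lower bounds apply to all stochastic matrices. Below them, the StIEP-ED has no solution, whatever eigenvectors are prescribed.

Some condition on the arguments is needed. For example, all the nontrivial $m$th roots of unity, multiplied by $e^{-\delta}$, are realized together in order $m$ for every $\delta>0$.

Three questions remain open. We have not found the leading constant in the middle regime. Near $p=\delta^{-2/3}$, our bounds determine $N$ only up to logarithmic factors, whose exponents we did not try to optimize. Finally, we do not know how far beyond $p=\delta^{-1/12}$ the exact formula persists.
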